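# The parallel complexity of off-diagonally antitone systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many rounds of parallel evaluations are needed to obtain $\|F(x)\|_2\le\varepsilon$, in the worst case over all dimensions. Here $F$ is off-diagonally antitone and $\alpha$-Lipschitz on the interval between a given subsolution and a given supersolution at distance at most $R$. The answer is of exact order $(\alpha R/\varepsilon)^2$, so the generalized Richardson method is optimal, even among randomized algorithms with many processors. If the derivative of order $p-1$ is also $L$-Lipschitz, the answer is the smaller of $(\alpha R/\varepsilon)^2$ and $(LR^p/\varepsilon)^{2/p}$, up to logarithms. The second bound is attained by new monotone methods which need neither convexity nor an invertible Jacobian. For $p=2$ their auxiliary problems are convex programs and M-matrix complementarity problems. For $p\ge3$ we bound the number of evaluations only.

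## 1. INTRODUCTION

This paper studies how fast a parallel algorithm can solve $F(x)=0$ when $F$ is off-diagonally antitone. Such systems arise from elliptic problems, from networks and from economies with gross substitutes (see [2] and [3]). The mapping need not be a gradient, and it may have many zeros.

El Baz [1] proved that a generalized Richardson method converges monotonically from a subsolution or a supersolution, even asynchronously, when $F$ is Lipschitz continuous in the Euclidean norm. Two questions follow. Can another algorithm make better use of the processors under these assumptions? Can more smoothness be exploited, although the classical monotone Newton theory [2, Section 13.3] requires order convexity?

We show that the first answer is no and the second is yes. If the derivative of order $p-1$ is Lipschitz continuous, the optimal exponent of $1/\varepsilon$ in bounds independent of the dimension is $2/p$. A deterministic method with one evaluation per round attains this exponent. Randomization and parallel evaluation do not improve it, even for triangular M-functions. The main difficulty lies in the upper bounds for $p\ge2$. Taylor's remainder is controlled only in norm, whereas a subsolution must satisfy $n$ separate inequalities, and a safety margin in each of them would cost a factor $\sqrt n$.

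General Lipschitz fixed point problems require exponentially many evaluations [4]. Bounds independent of the dimension are known for nonexpansive and slightly expansive mappings [5] and for operators monotone in the inner product sense [6]. They are also known for gradients, where the optimal exponent is $(p+1)/p$ given a bound on the initial objective gap [7, 8]. None of these classes contains ours. The closest work under order assumptions concerns sequential queries for Tarski fixed points on finite grids [9]. In particular, a linear lower bound on the Boolean cube is proved in [10].

Our lower bound adapts the method of Nemirovski [11] and the hidden layered partitions used in submodular optimization (see [12]). The upper bounds use Josephy's form of Newton's method [13] and a weighted majority argument [14].

## 2. PARALLEL ALGORITHMS AND THE GENERALIZED RICHARDSON METHOD

Vectors are ordered componentwise, and $[x,y]$ denotes an order interval. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. All norms are Euclidean or induced by the Euclidean norm. We shall often use the inequality

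$$\|z-x\|^2\ge\|z-y\|^2+\|y-x\|^2\quad\text{for }x\le y\le z. \tag{1}$$

**Assumption 2.1.** The mapping $F:D=[x^0,y^0]\to\mathbb R^n$ is off-diagonally antitone, that is,

$$x\le y,\ x_i=y_i\ \Longrightarrow\ F_i(y)\le F_i(x). \tag{2}$$

Moreover $F(x^0)\le0\le F(y^0)$ and $\|y^0-x^0\|\le R$.

**Assumption 2.2.** $F$ is Lipschitz continuous on $D$ with constant $\alpha$.

**Assumption 2.3.** For a given integer $p\ge1$, the derivative of $F$ of order $p-1$ exists and is Lipschitz continuous on $D$ with constant $L$. When $p=1$ we take $L=\alpha$.

Assumptions 2.1 and 2.2, together with diagonal isotonicity, are those of [1, Section 3]. Our upper bounds do not use diagonal isotonicity, and the mappings in our lower bound have it. If $x_i^0=y_i^0$, then (2) gives $F_i=0$ on $D$. We discard such components.

A *parallel algorithm* knows $D$, the constants and $\varepsilon>0$. In each *round* it chooses at most $Q$ points of $D$, and it receives the values of $F$ and of its derivatives of order less than $p$ at these points. Each point counts as one *evaluation*. Between rounds the algorithm may compute and randomize freely. It *succeeds* if it returns $x\in D$ with $\|F(x)\|\le\varepsilon$. We put

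$$\kappa=\min\left\{\left(\frac{\alpha R}{\varepsilon}\right)^2,\ \left(\frac{LR^p}{\varepsilon}\right)^{2/p}\right\}. \tag{3}$$

The generalized Richardson mapping is $H(x)=x-F(x)/\alpha$. Its asynchronous iteration in [1] starts from $x^0$ and sets

$$x_i^{k+1}=H_i\big(x_1^{\tau_1(k)},\dots,x_n^{\tau_n(k)}\big)\ \text{ for } i\in h^k,\qquad x_i^{k+1}=x_i^k\ \text{ otherwise.}$$

Each index belongs to infinitely many sets $h^k$. Each $\tau_j$ is isotone and unbounded, with $0\le\tau_j(k)\le k$. Let $k_0=0$, and let $k_{l+1}$ be the first time by which every component has been updated at a step $k$ with $\min_j\tau_j(k)\ge k_l$. For the synchronous iteration, $k_l=l$.

**Proposition 2.1.** Under Assumptions 2.1 and 2.2,

$$\sum_{l\ge0}\|F(x^{k_l})\|^2\le\alpha^2R^2 .$$

In particular, the synchronous iteration succeeds within $\lceil(\alpha R/\varepsilon)^2\rceil$ evaluations of $F$.

Proof: Section 6.1.

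The next result limits every parallel algorithm.

**Proposition 2.2.** For each $p\ge1$ there is $c_p>0$ with the following property. Let $Q\ge1$ and $1\le K\le c_p\kappa$ be integers, and let $n=2K\lceil128\ln(4QK^2)\rceil$. There is a finite family of mappings on a common interval of $\mathbb R^n$, satisfying Assumptions 2.1–2.3, such that any algorithm with fewer than $K$ rounds succeeds with probability at most $1/2$ on a uniformly chosen member.

The mappings are infinitely differentiable, diagonally isotone, triangular M-functions. The conclusion holds even if evaluations return derivatives of all orders.

Proof: Section 6.2.

## 3. A MONOTONE NEWTON METHOD WITHOUT CONVEXITY

In this section $p=2$. The Jacobian of $F$ is a Z-matrix, meaning that its off-diagonal entries are nonpositive. It may be singular or have negative eigenvalues. We damp it by a diagonal matrix chosen so that the inverse becomes small while the step remains long.

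**Proposition 3.1.** Let $J$ be a Z-matrix, $r\ge0$ and $\lambda>0$. Put

$$V=\min_{d\ge0}\ \big\{\|(r-Jd)^+\|^2+\lambda^2\|d\|^2\big\}. \tag{4}$$

If $V>0$, there are a nonempty index set $I$ and a diagonal matrix $\Lambda\ge0$ such that $M=J_{II}+\Lambda$ is invertible and

$$M^{-1}\ge0,\qquad\|M^{-1}\|\le\frac1\lambda,\qquad\|M^{-1}r_I\|\ge\frac{\sqrt{V/2}}{\lambda}. \tag{5}$$

They are obtained from (4) and one further convex program.

Proof: Section 6.3.

Given $\bar d\ge0$, the *box problem* for an affine mapping $A$ asks for $d\in[0,\bar d]$ such that $A_i(d)\le0$ when $d_i>0$, and $A_i(d)\ge0$ when $d_i<\bar d_i$.

Set $s=\sqrt{\varepsilon/(9L)}$, $\lambda=4Ls$ and $S=36LR^2/\varepsilon$. Let $\nu$ be the least positive integer with $16^{2^\nu}\ge256(S+1)$. Starting from $x=x^0$, the method repeats the following stage.

1. Evaluate $J=F'(x)$ and $r=F(x)^-$. Find the minimizer $\hat d$ of (4).
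2. If $V\le2\lambda^2s^2$, put $d=\min(\hat d,y^0-x)$. Minimize $\sum_i d_i'$ subject to $0\le d'\le d$ and $r-Jd'\le(r-Jd)^+$. Return $x+d'$.
3. Otherwise take $I,\Lambda,M$ from Proposition 3.1, and choose $\theta\in(0,1)$ with $\|\theta M^{-1}r_I\|=s$. For $d$ supported in $I$, define
$$\Phi(d)=F_I(x+d)+\Lambda d+(1-\theta)r_I .$$
4. Put $d^0=0$ and $\bar d=(y^0-x)_I$. For $j=0,\dots,\nu-1$, let $d^{j+1}$ solve the box problem for the linearization of $\Phi$ at $d^j$. Replace $x$ by $x+d^\nu$.

The auxiliary problems are solved exactly.

**Proposition 3.2.** Let Assumption 2.1 hold, and Assumption 2.3 with $p=2$. The method is well defined, and the successive points $x$ increase within $D$. It succeeds after at most

$$1+36\,\nu\,\frac{LR^2}{\varepsilon}$$

evaluations, where $\nu=O(\ln\ln(16+LR^2/\varepsilon))$.

Proof: Section 6.4.

This bound depends neither on $n$ nor on $\alpha$.

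## 4. MONOTONE METHODS OF ARBITRARY ORDER

Now let $p\ge2$. An evaluation at $x$ gives the Taylor polynomial $P$ of degree $p-1$, which need not satisfy (2). A *model at $x$* is a continuous mapping $G$ on $D$ which satisfies (2), $G(y^0)\ge0$, and $\|G(y)-P(y)\|\le L\|y-x\|^p/p!$ on $D$. Models exist, since $F$ is one. The set of models depends only on the data received, so an algorithm may select one. Every model satisfies

$$\|G(y)-F(y)\|\le L\|y-x\|^p,\qquad y\in D. \tag{6}$$

For $y\le c$ we measure the negative residual in the components which have not reached $c$:

$$\rho_c(G,y)=\Big(\sum_{i:\,y_i<c_i}\big(G_i(y)^-\big)^2\Big)^{1/2}.$$

A stage has two parts. The first part uses one model to choose a ceiling $c$. Either $c$ is nearly a supersolution, or no small perturbation of the model can prevent progress below $c$.

**Proposition 4.1.** Let $G$ be continuous on $D$ and satisfy (2) and $G(y^0)\ge0$. Let $x\in D$, let $s,\eta>0$, and let $K\ge1$ be an integer. Suppose that $\|G(y)^-\|\le2^{K/2}\eta$ on the set $B=\{y\in[x,y^0]:\|y-x\|\le s\}$. Then some $c\in B$ has one of the following properties:

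(a) $\|G(c)^-\|\le4\sqrt K\,\eta$;

(b) every $y\in[x,c]$ with $\rho_c(G,y)\le\eta$ satisfies $\|y-x\|^2\ge s^2/3$.

Proof: Section 6.5.

The second part descends from the ceiling and reduces the new positive residual at a geometric rate. No stability of the system is assumed.

**Proposition 4.2.** Let Assumptions 2.1 and 2.3 hold with $p\ge2$. Let $x\le c$ be points of $D$ with $\|c-x\|\le s$, and put $\delta=Ls^p$. With $K\ge1$ evaluations one can find $y\in[x,c]$ such that

$$\rho_c(F,y)\le7K\delta,\qquad\|F(y)^+\|^2\le\|F(x)^+\|^2+4^{1-K}\delta^2. \tag{7}$$

Proof: Section 6.6.

We can now state the principal result. Let $N$ be the least number of rounds within which, in every dimension, some algorithm succeeds with probability at least $2/3$ on each mapping satisfying Assumptions 2.1–2.3. Put $\ell=\ln(2+\alpha R/\varepsilon+LR^p/\varepsilon)$.

**Proposition 4.3.** There is an absolute constant $C$ such that, for all $p\ge1$ and $Q\ge1$,

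$$\lfloor c_p\kappa\rfloor\ \le\ N\ \le\ C(1+\kappa)\cdot\begin{cases}1,&p=1,\\ \ln\ln(16+\kappa),&p=2,\\ \ell^{\,1+3/p},&p\ge3.\end{cases}$$

The upper bounds are attained by deterministic algorithms with $Q=1$.

Proof: Section 6.7.

## 5. CONCLUSIONS

Under the assumptions of [1], and in the worst case over dimensions, no parallel algorithm improves on the number of rounds of Richardson's method by more than a constant factor. Additional smoothness does help. The optimal exponent is $2/p$, and order convexity is not needed to reach it.

The lower bound concerns the whole class. It does not exclude faster methods for special members, such as the convex network flow problems of [1, Section 4]. We have not determined whether the logarithmic factors for $p\ge2$ are necessary, or whether the method of Section 4 has an efficient implementation.

## 6. APPENDIX

### 6.1. Proof of Proposition 2.1

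By (2) and Assumption 2.2, $H$ is isotone, and $x^0\le H(x^0)\le H(y^0)\le y^0$. These properties imply $x^k\le x^{k+1}\le y^0$ for all $k$, as in [1, Propositions 3.1 and 3.2]. Indeed, by induction, successive updates of a component read nondecreasing arguments.

Each $x_i^k$ equals either $x_i^0$ or $H_i(z)$ for some $z\le x^k$. Hence $x^k\le H(x^k)$. By the definition of $k_{l+1}$ we also have $x^{k_{l+1}}\ge H(x^{k_l})$. Therefore

$$0\le-F(x^{k_l})/\alpha\le x^{k_{l+1}}-x^{k_l}.$$

Summing the squared norms and using (1) gives the result. Q.E.D.

### 6.2. Proof of Proposition 2.2

*Construction.* Fix two infinitely differentiable functions on $\mathbb R$. The function $\varphi$ is isotone, equals $-1$ on $(-\infty,-1/2]$, and equals $1$ on $[1/2,\infty)$. The function $\psi$ vanishes on $[-1/8,1/8]$, satisfies $0\le\psi'\le1$, and has $\psi'=1$ outside $[-1/4,1/4]$. Thus $|\psi(b)-b|\le1/4$ for all $b$.

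Put $m=n/K$, and divide $x\in[-1,1]^n$ into $K$ layers $(x_{k,j})_{j\le m}$. Choose $\xi^1,\dots,\xi^K$ independently and uniformly among the vectors of $\{-1,1\}^m$ with sum zero. Define

$$a_k=\frac1m\sum_jx_{k,j},\qquad b_k=\frac1m\sum_j\xi^k_jx_{k,j},$$

$$E_{1,j}(x)=x_{1,j}-\xi^1_j,\qquad E_{k,j}(x)=x_{k,j}-\varphi\big(a_{k-1}+\xi_j^k\psi(b_{k-1})\big)\quad(k\ge2). \tag{8}$$

The derivative of the argument of $\varphi$ with respect to a variable of layer $k-1$ is $(1\pm\psi')/m\ge0$. Hence $E$ satisfies (2). It is diagonally isotone, and $E(-\mathbf 1)\le0\le E(\mathbf 1)$. Induction over the layers shows that $E(x)\le E(y)$ implies $x\le y$. Thus $E$ is an M-function.

*Approximate solutions.* Suppose that $\|E(x)\|\le\sqrt{m/32}$. The signs $\xi^k$ divide layer $k$ into two halves, on which $x$ has means $a_k+b_k$ and $a_k-b_k$. By the Cauchy–Schwarz inequality, the mean of $|E_{k,j}(x)|$ on either half is at most $1/4$. Consequently

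$$a_k+b_k\ge3/4,\qquad a_k-b_k\le-3/4 \tag{9}$$

holds for $k=1$. If it holds for $k-1$, then $a_{k-1}+\psi(b_{k-1})\ge1/2$ and $a_{k-1}-\psi(b_{k-1})\le-1/2$. It follows that $E_{k,j}(x)=x_{k,j}-\xi_j^k$, so (9) holds for $k$. In particular $b_K\ge3/4$.

*Information.* Fix the random choices of an algorithm with $K-1$ rounds, and regard its output as a point of round $K$. Let $E^{[t]}$ be obtained from (8) by replacing $\psi$ with zero in the layers $k>t$. This mapping depends only on $\xi^1,\dots,\xi^t$.

Consider the fictitious run in which round $t$ is answered using $E^{[t]}$. Its points of round $t$ are independent of $\xi^t,\dots,\xi^K$. Hoeffding's inequality for sampling without replacement [15] states that the mean of $m/2$ samples from a population in $[-1,1]$ differs from the population mean by at least $u$ with probability at most $2e^{-mu^2/4}$. For a point of round $t$ and an index $k\ge t$, it gives

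$$\Pr(|b_k|\ge1/8)\le2e^{-m/256}.$$

There are at most $QK^2$ such pairs. With probability at least $1/2$, all of them satisfy $|b_k|<1/8$. In that event $E$ and $E^{[t]}$ agree near every point of round $t$. By induction the true and fictitious runs coincide. The output then has $|b_K|<1/8$, so its residual exceeds $\sqrt{m/32}$.

*Scaling.* Let $\gamma_q$ bound the norms of the derivatives of order $q$ of $(a,b)\mapsto\varphi(a\pm\psi(b))$. The linear mapping from layer $k$ to $(a_k,b_k)$ has norm $m^{-1/2}$, because $\mathbf 1$ and $\xi^k$ are orthogonal. Each layer enters the nonlinear terms of at most $m$ equations, and different layers enter different such terms. Summing squares over the layers gives

$$\|E^{(q)}(x)\|\le(1+\gamma_q)\,m^{(1-q)/2},\qquad q\ge1 .$$

Put $h=R/(2\sqrt{Km})$ and $F(x)=\varepsilon\sqrt{32/m}\,E(x/h)$ on $D=[-h,h]^n$. This interval has diameter $R$. Success for $F$ means $\|E(x/h)\|\le\sqrt{m/32}$, and

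$$\|F^{(q)}(x)\|\le\sqrt{32}\,(1+\gamma_q)\,\varepsilon\,(2\sqrt K/R)^q .$$

If $K\le c_p\kappa$ with $c_p$ small enough, this is at most $\alpha$ for $q=1$ and at most $L$ for $q=p$. Q.E.D.

### 6.3. Proof of Proposition 3.1

We use the following facts from [16, Chapter 6]. A Z-matrix $M$ has a nonnegative inverse if and only if $Mu$ is strictly positive for some $u\ge0$. This is also equivalent to positivity of the least real part of its eigenvalues, and that least real part is itself an eigenvalue.

Let $\hat d$ solve (4). Put $\pi=(r-J\hat d)^+$ and $g=J^T\pi$. The optimality conditions give $\lambda^2\hat d=g^+$. Therefore

$$\pi^Tr=\|\pi\|^2+g^T\hat d=\|\pi\|^2+\lambda^2\|\hat d\|^2=V. \tag{10}$$

Let $I$ be the support of $\pi$, which is nonempty by (10). Restrict all vectors to $I$, so that $g=J_{II}^T\pi$. Consider the closed convex set of vectors $u\ge0$ satisfying

$$(J_{II}u)_i+\frac{(g_i^-+\lambda u_i)u_i}{\pi_i}\le\lambda\pi_i,\qquad i\in I. \tag{11}$$

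It contains zero. Multiplying (11) by $\pi_i$ and summing gives $(g^+)^Tu+\lambda\|u\|^2\le\lambda\|\pi\|^2$. Hence $\|u\|\le\|\pi\|$ on this set.

Let $u$ maximize $\sum_iu_i$ on it. Every inequality in (11) is then an equality. Otherwise the corresponding $u_i$ could be increased slightly, which does not increase the other left sides.

Put $\Lambda_{ii}=(g_i^-+\lambda u_i)/\pi_i$. Then

$$Mu=\lambda\pi,\qquad M^T\pi=g^++\lambda u\ge\lambda u .$$

Thus $W=M^{-1}\ge0$ exists, with $W\pi=u/\lambda$ and $W^Tu\le\pi/\lambda$. As in Schur's test, the Cauchy–Schwarz inequality gives, for any $z$,

$$\|Wz\|^2\le\sum_i(W\pi)_i\sum_jW_{ij}\frac{z_j^2}{\pi_j}\le\frac{\|z\|^2}{\lambda^2}.$$

Finally, by (10),

$$V=(M^T\pi)^TWr\le\big(\lambda^2\|\hat d\|+\lambda\|\pi\|\big)\|Wr\|\le\lambda\sqrt{2V}\,\|Wr\| .$$

This proves (5). Q.E.D.

### 6.4. Proof of Proposition 3.2

*Box problems.* Let $A$ be a Z-matrix with $A^{-1}\ge0$. The box problem for $d\mapsto Ad-q$ has a solution by Brouwer's theorem. If $d,\tilde d$ are solutions for $q,\tilde q$, then

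$$(d-\tilde d)^+\le A^{-1}(q-\tilde q)^+. \tag{12}$$

To see this, put $z=(d-\tilde d)^+$. Where $z_i>0$ we have $d_i>0$ and $\tilde d_i<\bar d_i$, so $(Az)_i\le(A(d-\tilde d))_i\le(q-\tilde q)_i$. Elsewhere $(Az)_i\le0$. This proves (12). In particular the solution is unique, and $\|d-\tilde d\|\le\|A^{-1}\|\,\|q-\tilde q\|$.

Consider a stage at which $v=F(x)^+$ satisfies

$$\|v\|\le Ls^2/2. \tag{13}$$

*The inner iteration.* Suppose that Step 3 is reached. By (5), $\theta$ exists. We have $\Phi(0)=v_I-\theta r_I$ and $\Phi'(0)=M$. Inequality (12) with $\tilde q=0$ gives $0\le d^1\le\theta M^{-1}r_I$, so $\|d^1\|\le s$.

If $\|d^j\|\le4s/3$, then $\|\Phi'(d^j)-M\|\le\lambda/3$. All matrices on the segment from $M$ to $\Phi'(d^j)$ are then invertible Z-matrices. By continuity, the least real part of their eigenvalues stays positive. Hence $\Phi'(d^j)^{-1}$ is nonnegative, and its norm is at most $2/\lambda$.

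Put $e^j=\Phi(d^j)-\Phi(d^{j-1})-\Phi'(d^{j-1})(d^j-d^{j-1})$. The point $d^j$ solves the box problem for the linearization at $d^j$ minus $e^j$. Therefore

$$\|d^{j+1}-d^j\|\le\frac2\lambda\|e^j\|\le\frac{\|d^j-d^{j-1}\|^2}{4s}.$$

By induction, $\|d^j-d^{j-1}\|\le4s\cdot4^{-2^{j-1}}$ and $\|d^j\|\le4s/3$. Writing $d=d^\nu$ and $e=e^\nu$, we obtain

$$\|e\|\le8Ls^2\,4^{-2^\nu}\le\frac{Ls^2}{2\sqrt{S+1}}. \tag{14}$$

*The positive residual.* If $d_i>0$, then $F_i(x+d)\le\Phi_i(d)\le e_i$. If $d_i=0$, then $F_i(x+d)\le F_i(x)$ by (2). Thus

$$\|F(x+d)^+\|^2\le\|v\|^2+\|e\|^2. \tag{15}$$

*Progress.* Let $i\in I$. If $d_i<\bar d_i$, then $\Phi_i(d)\ge e_i$. If $d_i=\bar d_i$, then $\Phi_i(d)\ge F_i(x+d)\ge F_i(y^0)\ge0$. Hence $\Phi(d)\ge-|e|$.

Write $\Phi(d)=v_I-\theta r_I+Md+f$, where $\|f\|\le L\|d\|^2/2\le8Ls^2/9$. Then

$$0\le\theta M^{-1}r_I\le d+M^{-1}(v_I+|e|+|f|).$$

Taking norms gives $s\le\|d\|+2Ls^2/\lambda$, so $\|d\|\ge s/2$.

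Initially $v=0$. By (14) and (15), condition (13) holds as long as at most $S$ stages have been completed. By (1), at most $4R^2/s^2=S$ steps of length at least $s/2$ are possible. The test in Step 2 is therefore passed after at most $S$ completed stages. Each completed stage uses $\nu$ evaluations, and the final stage uses one.

*The returned point.* In Step 2 we have $\|(r-J\hat d)^+\|\le4\sqrt2Ls^2$ and $\|\hat d\|\le\sqrt2s$. Thus the remainders of the linearization of $F$ at $x$, evaluated at $x+d$ and at $x+d'$, have norm at most $Ls^2$.

Where $d_i=\hat d_i$, we have $(r-Jd)_i\le(r-J\hat d)_i$. Elsewhere $x_i+d_i=y_i^0$, so $F_i(x+d)\ge0$ and $(r-Jd)_i$ is at most $v_i$ plus the $i$-th component of the remainder. Consequently

$$\|(r-Jd)^+\|\le(4\sqrt2+3/2)Ls^2 .$$

If $d_i'>0$, then $(r-Jd')_i=(r-Jd)_i^+$. Otherwise $d_i'$ could be decreased without violating any constraint. If $d_i'=0$, then $(r-Jd')_i\ge r_i\ge0$. Hence $0\le r-Jd'\le(r-Jd)^+$, and

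$$\|F(x+d')\|\le\|v\|+\|r-Jd'\|+Ls^2\le(4\sqrt2+3)Ls^2<\varepsilon .$$

Q.E.D.

### 6.5. Proof of Proposition 4.1

Put $\gamma=\eta/\sqrt n$. Let $\mathcal W$ be the finite set of vectors $w$ with entries in $\{\gamma,2\gamma,\dots\}$ and $\|w\|\le3\eta$. By rounding upward, for every $u\ge0$ with $\|u\|\le\eta$ there is $w\in\mathcal W$ with $w\ge u+\gamma\mathbf 1$.

Choose an integer $T$ so large that $|\mathcal W|(3/4)^T\le2^{-T/3}$, and that every $G_i$ varies by at most $\gamma$ between points of $D$ at distance at most $s/\sqrt T$. The *levels* of component $i$ are the numbers $x_i+s\sqrt{l/T}$, $l=0,1,\dots$. Consecutive levels differ by at most $s/\sqrt T$. Raising one component by one level increases the squared distance from $x$ by $s^2/T$.

We maintain a ceiling $c$ and points $z^w\le c$, one for each $w\in\mathcal W$. Initially they all equal $x$. We say that $w$ *requests* $i$ if $G_i(z^w)<-w_i$. The following observation will be used twice.

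$(*)$ If $w$ requests $i$, $z^w\le y\in D$ and $G_i(y)\ge\gamma-w_i$, then the next level above $z_i^w$ is at most $y_i$.

Indeed, suppose not, and let $z$ be $z^w$ with its $i$-th component replaced by $y_i$. Then $\|z-z^w\|\le s/\sqrt T$, so $G_i(y)\le G_i(z)<\gamma-w_i$, a contradiction. Taking $y=y^0$ in $(*)$ shows that granting a request never leads outside $D$.

To *settle* the points, we raise $z_i^w$ by one level whenever $w$ requests $i$ and $z_i^w<c_i$, until no such move remains. After settling, a request for $i$ implies $z_i^w=c_i$.

Give $w$ the weight $2^{-T\|z^w-x\|^2/s^2}$. If some $i$ is requested by at least half of the total weight, raise $c_i$ by one level and settle again. Every point which requested $i$ then moves at least once, so the total weight is multiplied by at most $3/4$. Repeat this until $T$ raises have been made or no such $i$ exists. Throughout, $c\in B$.

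*Suppose that $T$ raises are made.* Every weight is then at most $|\mathcal W|(3/4)^T\le2^{-T/3}$. Hence $\|z^w-x\|^2\ge s^2/3$ for all $w$.

Let $y\in[x,c]$ satisfy $\rho_c(G,y)\le\eta$. Choose $w\in\mathcal W$ with $w_i\ge G_i(y)^-+\gamma$ whenever $y_i<c_i$. Every move of $z^w$ preserves $z^w\le y$. This is immediate in components with $y_i=c_i$, and follows from $(*)$ in the others. Thus (b) holds.

*Suppose that the process stops earlier.* Draw $K$ elements of $\mathcal W$ independently, with probabilities proportional to their weights. Let $z\in B$ be the componentwise minimum of their points.

A given $i$ is requested by all $K$ elements with probability at most $2^{-K}$. In that case $z_i=c_i$, and $G_i(z)\ge G_i(c)$ by (2).

Otherwise the minimum $z_i$ is attained by a sampled $w$ which does not request $i$, since the requesting points have the largest possible value $c_i$. In that case $G_i(z)\ge G_i(z^w)\ge-w_i$.

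It follows that

$$\mathbb E\,\|G(z)^-\|^2\le2^{-K}\|G(c)^-\|^2+9K\eta^2\le10K\eta^2 .$$

Some realization of $z$ therefore has property (a). Q.E.D.

### 6.6. Proof of Proposition 4.2

Put $\omega=Ls^{p-2}$, $\beta_k=6\omega(K-k)$ and $c^0=c$. For $k=0,\dots,K-1$, select a model $G^k$ at $c^k$, and let $c^{k+1}$ minimize

$$\beta_k\|y-x\|^2+\rho_c(G^k,y),\qquad y\in[x,c^k]. \tag{16}$$

The minimum exists because this function is lower semicontinuous. Write $\rho(y)=\rho_c(F,y)$. By (6),

$$|\rho_c(G^k,y)-\rho(y)|\le\|G^k(y)-F(y)\|\le\omega\|y-c^k\|^2,\qquad y\in[x,c]. \tag{17}$$

Put $\Delta_k=\|c^k-x\|^2-\|c^{k+1}-x\|^2$. Then $\sum_k\Delta_k\le s^2$. By (1), we have $\|c^k-c^{k+1}\|^2\le\Delta_k$ and $\|c^k-c^{k+2}\|^2\le\Delta_k+\Delta_{k+1}$.

Comparing $c^{k+1}$ with $c^k$ in (16), and using (17), gives

$$\rho(c^{k+1})-\rho(c^k)\le(\beta_k+\omega)\Delta_k. \tag{18}$$

Since $\rho(c)=0$, summation gives $\rho(c^K)\le(6K+1)\omega s^2\le7K\delta$.

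For $k\le K-2$, comparing $c^{k+1}$ with $c^{k+2}$ in (16) gives

$$\beta_k\Delta_{k+1}\le\rho(c^{k+2})-\rho(c^{k+1})+\omega(2\Delta_k+\Delta_{k+1}).$$

Apply (18) with index $k+1$, and use $\beta_k-\beta_{k+1}=6\omega$. The result is $\Delta_{k+1}\le\Delta_k/2$. Hence $\Delta_{K-1}\le2^{1-K}s^2$.

Let $y=c^K$. If $y_i>x_i$, then $G_i^{K-1}(y)\le0$. Otherwise a small decrease of $y_i$ would keep this component of the model positive and, by (2), would not decrease any other component. It would therefore reduce (16).

By (17), the components of $F(y)^+$ with $y_i>x_i$ thus have norm at most $\omega\Delta_{K-1}\le2^{1-K}\delta$. In the remaining components, $F_i(y)\le F_i(x)$ by (2). This proves (7). Q.E.D.

### 6.7. Proof of Proposition 4.3

The lower bound follows from Proposition 2.2. If $\kappa=(\alpha R/\varepsilon)^2$, which includes the case $p=1$, the upper bound follows from Proposition 2.1. Otherwise $\kappa=(LR^p/\varepsilon)^{2/p}$, and Proposition 3.2 settles the case $p=2$.

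For $p\ge3$, put

$$K=\lceil C_0\ell\rceil,\qquad\delta=\frac{\varepsilon}{41K^{3/2}},\qquad s=(\delta/L)^{1/p},\qquad\eta=8K\delta .$$

Then $R^2/s^2=(41K^{3/2}LR^p/\varepsilon)^{2/p}$ and $\alpha R/\delta=41K^{3/2}\alpha R/\varepsilon$. A sufficiently large absolute constant $C_0$ therefore ensures

$$4^{K-1}\ge1+3R^2/s^2,\qquad2^{K/2}\eta\ge\alpha R+\delta. \tag{19}$$

Start from $x=x^0$. At each stage, select a model $G$ at $x$. Since $F(y^0)\ge0$, we have $\|F(y)^-\|\le\alpha R$ on $D$. By (6) and (19), Proposition 4.1 applies to $G$ and gives a ceiling $c$. Proposition 4.2 then gives a point $y\in[x,c]$. If (a) holds, return $y$. Otherwise replace $x$ by $y$ and continue.

When (b) holds, we have $\rho_c(G,y)\le7K\delta+\delta\le\eta$, so $\|y-x\|^2\ge s^2/3$. By (1), there are at most $1+3R^2/s^2$ stages in all. Since $F(x^0)^+=0$, inequalities (7) and (19) show that the returned point satisfies $\|F(y)^+\|\le\delta$.

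At the last stage, $F_i(y)\ge F_i(c)$ whenever $y_i=c_i$. Hence

$$\|F(y)^-\|\le\rho_c(F,y)+\|F(c)^-\|\le7K\delta+4\sqrt K\,\eta+\delta\le40K^{3/2}\delta .$$

Thus $\|F(y)\|\le\varepsilon$. The number of evaluations is at most

$$(K+1)\left(1+3R^2/s^2\right)=O\big((1+\kappa)\,\ell^{\,1+3/p}\big).$$

Q.E.D.
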